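# A LOWER BOUND FOR THE NUMBER OF BUCKLING MODES OF AN OPTIMAL CIRCULAR PLATE ON AN ELASTIC FOUNDATION

Claude

*Autonomous unpublished manuscript*

The optimality condition of Liu and Rubio involves the multiplicity $n$ of the optimal first eigenvalue, and $n\le 2$ in their application to columns. We show that no such bound holds for plates. Consider a clamped disk of large radius $R$ on an elastic foundation, with stiffness $\sigma^p$, $0<p\le1$, Poisson's ratio in $(0,1]$, and prescribed mean and bounds for $\sigma$. Every optimal design has $n\ge cR$. This order is exact for radial optimal designs, and for $p<1$ the optimal design is unique and radial. The proof rests on a stability form of Neumann's identity $\sum J_k^2=1$.

## 1. INTRODUCTION

A first eigenvalue that has been maximized over a class of designs is often multiple. Olhoff and Rasmussen [10] discovered this for the clamped column, and Cox and Overton [3] proved the corresponding necessary condition. Liu and Rubio [8] obtained a condition for an abstract problem. It contains an $n\times n$ matrix of multipliers, where $n$ is the multiplicity (see also [14], and [15] for a recent general form). Their theorem allows any $n$, but their application has $n=2$. One may ask whether the theorem can be improved by a bound on $n$, at least for problems of the same type as the column.

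The evidence known to us on the size of $n$ in optimal structures is numerical. Ferrari and Sigmund [4] observe that more and more modes become active, and Prabha and Kumar [13] identify optima with three and four modes. High multiplicities can be manufactured by tuning the data, as in [2], or imposed by a large symmetry group, as on the sphere. Neither mechanism applies to a given design problem on a disk. There symmetry accounts only for multiplicity two, and the vibrating uniform clamped disk has no multiplicity above four [9]. The closest rigorous result seems to be that of Bella [1]. In a convex model of wrinkling, whose constraint degenerates at an end of the interval, he shows that a minimizer uses infinitely many frequencies and bounds the ratios of consecutive ones.

We prove that optimization alone forces a multiplicity that grows linearly with the size of a plate, in a problem whose data are all constant. Let $B_R\subset\mathbb R^2$ be the disk of radius $R$, with polar coordinates $(r,\theta)$. Fix
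$$0<p\le1,\qquad 0<\nu\le1,\qquad 0<\alpha<1<\beta. \tag{1.1}$$
For $z,w\in H_0^2(B_R)$ put
$$q(z,w)=(1-\nu)\nabla^2z:\nabla^2\bar w+\nu\,\Delta z\,\Delta\bar w,\qquad q(z)=q(z,z),$$
$$a(\sigma,z,w)=\int_{B_R}\big(\sigma^pq(z,w)+z\bar w\big),\qquad b(z,w)=\int_{B_R}\nabla z\cdot\nabla\bar w .$$
Let $U_{ad}$ be the set of $\sigma\in L^\infty(B_R)$ with $\alpha\le\sigma\le\beta$ and mean value $1$. Our problem is
$$\sup_{\sigma\in U_{ad}}\lambda(\sigma),\qquad \lambda(\sigma)=\min_{b(z,z)=1}a(\sigma,z,z). \tag{P}$$
Here $\lambda(\sigma)$ is the buckling load of a uniformly compressed clamped plate on a Winkler foundation, and $p=1$ is the sandwich plate. Equivalently, one may take the unit disk with foundation modulus $R^4$.

Let $z_1,\dots,z_n$ be a real $b$-orthonormal basis of first eigenfunctions of an optimal $\sigma$. With a harmless change of normalization, the condition of [8] asks for a symmetric matrix $(d_{ij})$ such that
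$$\int_{B_R}\sigma^{p-1}\sum_{i,j}d_{ij}\,q(z_i,z_j)\,(\eta-\sigma)\le0\qquad\text{for all }\eta\in U_{ad}, \tag{1.2}$$
$$d_{ii}\ge0,\qquad \sum_i d_{ii}=1,\qquad d_{ii}d_{jj}\ge d_{ij}^2. \tag{1.3}$$

Theorem 3.1 shows that $n\ge cR$ under (1.1) when $R$ is large. For a radial optimum it also shows that $n\le CR$, and that (1.2)–(1.3) cannot be met with fewer than $cR$ modes of the separated form $y(r)\cos k\theta$ or $y(r)\sin k\theta$. The general lower bound behind this is proved in Section 2 and applied to (P) in Section 3.

## 2. THE LOWER BOUND

Write $D=r\,d/dr$ and $P=\Delta+1$. In this section $c$ and $C$ are positive absolute constants, and $\rho$ is large. The norm of $L^2(I,r\,dr)$ is $\|\cdot\|_I$, and $\|\cdot\|=\|\cdot\|_{(0,4\rho)}$. For integers $k\ge0$ let
$$\tau_k(r)=|r^2-k^2|^{1/2}+(1+k)^{2/3},\qquad \xi_k(r)=\int_{\min(r,k)}^k\sqrt{k^2-s^2}\,\frac{ds}{s}.$$
We first recall the bounds given by the uniform Airy-type and Debye expansions of the Bessel functions (see [11], Chapters 10 and 11).

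**Lemma 2.1.** (a) For $k\ge0$ and $r>0$,
$$|J_k|+|DJ_k|/\tau_k\le Ce^{-\xi_k}\tau_k^{-1/2},\qquad |Y_k|+|DY_k|/\tau_k\le Ce^{\xi_k}\tau_k^{-1/2},$$
except that the second bound requires $r\ge1$ when $k=0$.

(b) Let $1\le l<r\le4l$, $t_l=\sqrt{r^2-l^2}\ge l^{2/3}$ and $\Phi_l=t_l-l\arccos(l/r)-\pi/4$. Then $H_l=J_l+iY_l$ satisfies
$$H_l=\sqrt{2/(\pi t_l)}\,e^{i\Phi_l}\big(1+O(l^2t_l^{-3})\big),\qquad DH_l=i\sqrt{2t_l/\pi}\,e^{i\Phi_l}\big(1+O(l^2t_l^{-3})\big).$$

Our general result is the following.

**Theorem 2.1.** There are absolute constants $\varepsilon_0,c_0,\rho_0>0$ with this property. Let $\rho\ge\rho_0$, and let $Z=(\zeta_1,\dots,\zeta_m)$ be a finite family of functions $\zeta_j=y_j(r)e^{ik_j\theta}\in H^2(B_{5\rho})$, with $y_j$ real and integers $k_j\ge0$. Suppose that
$$\|PZ\|_{L^2(B_{5\rho})}\le\varepsilon_0,\qquad \big\||Z|^2-1\big\|_{L^1(B_{5\rho})}\le\varepsilon_0\rho. \tag{2.1}$$
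Then at least $c_0\rho$ distinct integers of $[\rho,2\rho]$ occur among the $k_j$.

The idea is to test $|Z|^2$ against the derivative of $\phi_l=J_lY_l$, for integers $l\in[\rho,2\rho]$. This test detects the constant $1$, but it nearly annihilates $y_j^2$ when $k_j$ is far from $l$. The underlying Wronskian identity is familiar from inverse spectral theory [12]. The difficulty is to sum the errors over $j$ and $l$ without losing a logarithm.

We have
$$\phi_l(0)=-\frac1{\pi l},\qquad |\phi_l|\le\frac C{\tau_l},\qquad |D\phi_l|\le C\min(1,r^2/\rho^2). \tag{2.2}$$
Only the factor $r^2/\rho^2$ needs proof. As a product of two solutions of Bessel's equation, $\phi_l$ satisfies
$$\big(D^2-4(l^2-r^2)\big)D\phi_l=-4r^2\phi_l .$$
On $(0,l/2)$ the operator on the left maps $r^2/l^2$ to a function at most $-2r^2$. Since $D\phi_l(0)=0$ and $\phi_l$, $D\phi_l$ are bounded, the maximum principle gives $|D\phi_l|\le Cr^2/l^2$ there.

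In the range of Lemma 2.1(b) we also have
$$\phi_l=\frac{\sin2\Phi_l}{\pi t_l}+O(l^2t_l^{-4}),\qquad D\phi_l=\frac2\pi\cos2\Phi_l+O(l^2t_l^{-3}),\qquad \Phi_l'=\frac{t_l}r. \tag{2.3}$$

**Lemma 2.2.** Let $1\le N\le2\rho$ and $\rho^{-1/2}\le\delta\le1$. Let $\psi=\sum c_l\phi_l$ be a sum over at most $2N$ integers $l\in[\rho,2\rho]$, with real coefficients $|c_l|\le2/N$. If $r_0<4\rho$ and $r_0\ge l+\delta\rho$ for all these $l$, then
$$\int_{r_0}^{4\rho}\big(\rho^2\psi^2+(D\psi)^2\big)\,r\,dr\le C\delta^{-4}N^{-1/2}\rho^2 .$$

*Proof.* On this interval $t_l\ge\sqrt\delta\,\rho$, so (2.3) applies. Its error terms contribute at most $C\delta^{-4}$. The main terms are bounded by multiples of $|\sum c_lA_le^{2i\Phi_l}|$, where $A_l=\rho/t_l$ or $A_l=1$.

For $l\ne l'$ the function
$$\Phi_l'-\Phi_{l'}'=\frac{l'^2-l^2}{r(t_l+t_{l'})}$$
is monotone and has modulus at least $|l-l'|/(16\rho)$. The product $A_lA_{l'}$ is monotone and at most $1/\delta$. Integration by parts, together with the trivial bound for $l=l'$, gives
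$$\Big|\int_{r_0}^{4\rho}A_lA_{l'}e^{2i(\Phi_l-\Phi_{l'})}\,dr\Big|\le\frac{C\rho}{\delta(1+|l-l'|)}.$$
Using $r\le4\rho$ and summing over $l,l'$, we find that the main terms contribute at most $C\delta^{-1}\rho^2N^{-1}\log 2N$. □

**Lemma 2.3.** Let $y$ be real and vanish for $r\ge4\rho$, let $ye^{ik\theta}\in H^2(\mathbb R^2)$, and write $P(ye^{ik\theta})=g(r)e^{ik\theta}$. For integers $l\in[\rho,2\rho]$ put $T_l=2\phi_lDy-yD\phi_l$.

(a) We have
$$2(l^2-k^2)\int_0^\infty y^2\phi_l'\,dr=-\int_0^\infty gT_l\,r\,dr .$$

(b) Let $L\le\rho$ be a power of two. Let $T=\sum c_lT_l$, where the sum is over $l\in[\rho,2\rho]$ with $|l-k|\ge L$, and the $c_l$ are real with $|c_l|\le1/|l-k|$. Then
$$\|T\|\le C\rho\|g\|,\qquad \|T\|_{(3\rho,4\rho)}\le CL^{-1/40}\rho\|g\|.$$

*Proof.* (a) The equation for $y$ is $D^2y+(r^2-k^2)y=r^2g$. Put $A=J_lDy-yDJ_l$ and $B=Y_lDy-yDY_l$. With $f=r^2g+(k^2-l^2)y$ we have $DA=J_lf$ and $DB=Y_lf$, so $D(AB)=fT_l$. Since $yT_l=D(\phi_ly^2)-2y^2D\phi_l$, we obtain
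$$D\big(AB+(l^2-k^2)\phi_ly^2\big)=r^2gT_l+2(l^2-k^2)y^2D\phi_l .$$
The function $y$ is continuous at $0$, and $y(0)=0$ if $k\ge1$. Also $Dy\to0$ along a sequence $r\to0$, because $\int|Dy|^2dr/r<\infty$. Since $DJ_l\,DY_l\to l/\pi$, the bracket tends along this sequence to $k^2y(0)^2/(\pi l)=0$. Integration against $dr/r$ proves (a).

(b) Take $\|g\|=1$. Variation of constants gives
$$y(r)=\frac\pi2\Big(Y_k(r)\int_0^rJ_kg\,s\,ds+J_k(r)\int_r^{4\rho}Y_kg\,s\,ds\Big).$$
The same formula, with $DY_k$ and $DJ_k$ in front of the integrals, gives $Dy$. By Lemma 2.1(a) and the Cauchy–Schwarz inequality,
$$y^2+\frac{(Dy)^2}{\tau_k^2}\le\frac{C\,I(r)}{\tau_k},\qquad I(r)=\int_0^{4\rho}e^{-2|\xi_k(r)-\xi_k(s)|}\frac{s\,ds}{\tau_k(s)}. \tag{2.4}$$
This also holds for $k=0$ and $r<1$, since then the first integral is $O(r)$ and $\|Y_0\|^2\le C\rho$.

Now $\int_0^{4\rho}\tau_k^{-1}s\,ds\le C\rho^2/(\rho+k)$, and $\tau_k\le C(\rho+k)$ on $(0,4\rho)$. Hence
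$$I\le C\rho,\qquad y^2\le C\rho/\tau_k,\qquad |Dy|\le C\rho. \tag{2.5}$$

*Case 1: $k\notin[\rho/2,5\rho/2]$.* Here $|c_l|\le2/\rho$. By (2.2), $\psi=\sum c_l\phi_l$ satisfies $|D\psi|\le C$ and $|\psi|\le C\rho^{-1}\sum_l\tau_l^{-1}\le C/\rho$. Thus $|T|\le C(1+|y|)$, and (2.5) gives $\|T\|\le C\rho$.

On $(3\rho,4\rho)$ we have $\tau_k\ge\rho^{2/3}$, so $T^2\le C\rho^{1/3}(\rho^2\psi^2+(D\psi)^2)$. Lemma 2.2 with $N=\rho$ and $\delta=1$ gives $\|T\|_{(3\rho,4\rho)}\le C\rho^{1-1/12}$, which suffices.

*Case 2: $k\in[\rho/2,5\rho/2]$.* For $N=L,2L,4L,\dots$ with $N\le3\rho/2$, let $\psi$ and $T^N$ be the parts of $\sum c_l\phi_l$ and of $T$ with $N\le|l-k|<2N$. Again $|D\psi|\le C$.

We claim that $|\psi|\le C/\tau_k$ on $(0,4\rho)$. There $\tau_l$ is comparable to $\rho^{1/2}(|r-l|+\rho^{1/3})^{1/2}$, and likewise for $k$. If $|r-k|\ge4N$, then $\tau_l\ge c\tau_k$ for every $l$ in the sum. Otherwise
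$$N^{-1}\sum\tau_l^{-1}\le C\rho^{-1/2}(N+\rho^{1/3})^{-1/2}\le C/\tau_k .$$
This proves the claim. By (2.4) it follows that
$$(T^N)^2\le C\,I/\tau_k. \tag{2.6}$$

Put $\delta=\frac12N^{-1/10}$ and $w=2N+\delta\rho$, so that $w\ge2\sqrt\rho$. By (2.5) and (2.6), the region $|r-k|\le w$ contributes at most $C\rho^{3/2}w^{1/2}$ to $\|T^N\|^2$.

Next let $r\le k-w$. For $s\le k-\sqrt\rho$ we have $\tau_k(s)\ge c\rho^{3/4}$ and $|\xi_k'(s)|\ge c\rho^{-1/4}$. The points with $|s-r|\le\sqrt\rho$ therefore contribute at most $C\rho^{3/4}$ to $I(r)$. The other points contribute at most $C\rho\exp(-c\rho^{1/4})$. So the region $r\le k-w$ adds at most $C\rho^{7/4}\le C\rho^{3/2}w^{1/2}$. With $r_0=\min(k+w,3\rho)$ we have shown that
$$\|T^N\|^2_{(0,r_0)}\le C\rho^2\big((N/\rho)^{1/2}+N^{-1/20}\big).$$

Finally, $r_0$ exceeds $k$ and every $l$ in the sum by at least $\delta\rho$. On $(r_0,4\rho)$, (2.5) gives $y^2\le C\delta^{-1/2}$. Lemma 2.2 then gives
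$$\|T^N\|^2_{(r_0,4\rho)}\le C\delta^{-9/2}N^{-1/2}\rho^2\le CN^{-1/20}\rho^2 .$$
Taking square roots and summing over the dyadic values of $N$ proves both bounds. □

*Proof of Theorem 2.1.* We may assume $\varepsilon_0\le1$. By (2.1) and the interior estimate for $\Delta$, we have $\|Z\|_{H^1(B_{4\rho})}\le C\rho$. Let $\chi(r)$ be a smooth cut-off at scale $\rho$, equal to $1$ for $r\le3\rho$ and to $0$ for $r\ge4\rho$. Write $P(\chi\zeta_j)=g_je^{ik_j\theta}$. Then
$$\sum_j\|g_j\|^2\le C,\qquad \sum_j\|g_j\|^2_{(0,3\rho)}\le\varepsilon_0^2. \tag{2.7}$$

For an integer $l\in[\rho,2\rho]$, formula (2.3) and an integration by parts give $\int(\chi^2)'\phi_l\,dr=O(\rho^{-2})$. Hence $\int\chi^2\phi_l'\,dr=1/(\pi l)+O(\rho^{-2})$. By (2.2), $|\phi_l'|\le Cr/\rho^2$. Using (2.1) we conclude, for small $\varepsilon_0$ and large $\rho$, that
$$\sum_j\int_0^\infty(\chi y_j)^2\phi_l'\,dr\ge\frac1{\pi l}-\frac{C\varepsilon_0}\rho-\frac C{\rho^2}\ge\frac1{10\rho}. \tag{2.8}$$

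Let $L\le\rho$ be a power of two. Let $\Lambda$ be the set of integers in $[\rho,2\rho]$ at distance at least $L$ from every $k_j$. Sum (2.8) over $l\in\Lambda$, and apply Lemma 2.3 to each $\chi y_j$ with $c_l=\rho/(l^2-k_j^2)$. Denoting the resulting sums by $T^{(j)}$, we get
$$|\Lambda|\le5\sum_j\Big|\int g_jT^{(j)}r\,dr\Big|\le C\rho\sum_j\Big(\|g_j\|_{(0,3\rho)}+L^{-1/40}\|g_j\|\Big)\|g_j\|.$$
By (2.7) this is at most $C\rho(\varepsilon_0+L^{-1/40})$. Fix $L$ and $\varepsilon_0$ so that $|\Lambda|\le\rho/4$.

At least $3\rho/4-1$ integers of $[\rho,2\rho]$ then lie at distance less than $L$ from some $k_j$. The $k_j$ outside $[\rho,2\rho]$ account for at most $2L$ of them in all. Each value $k_j$ inside accounts for at most $2L$. The theorem follows with $c_0=1/(4L)$. □

**Remark 2.1.** The order $\rho$ is exact. By Neumann's identity $J_0^2+2\sum_{k\ge1}J_k^2=1$, the functions $J_0$ and $\sqrt2J_ke^{ik\theta}$, $1\le k\le10\rho$, satisfy (2.1) for large $\rho$. The separated form is essential, since the single function $e^{ix_1}$ also satisfies (2.1).

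## 3. APPLICATION TO THE CIRCULAR PLATE

From now on constants may depend on $p,\nu,\alpha,\beta$, but not on $R$. A basis of eigenfunctions is called *separated* if each of its members has the form $y(r)\cos k\theta$ or $y(r)\sin k\theta$.

**Theorem 3.1.** Assume (1.1). There are $c,C,R_0>0$ such that the following holds for $R\ge R_0$.

(i) Problem (P) has a radial solution. If $p<1$, it has no other solution.

(ii) For every solution, the first eigenvalue has multiplicity $n\ge cR$. Moreover, for each $\rho\in[C,cR]$, at least $c\rho$ integers $k\in[\rho,2\rho]$ admit a first eigenfunction $y(r)\cos k\theta$.

(iii) For a radial solution, $n\le CR$ and the first eigenspace has a separated $b$-orthonormal basis. In any such basis (1.2)–(1.3) has a solution, and every solution has at least $cR$ positive diagonal entries $d_{ii}$.

*Proof.* We shall build from the multiplier a family $Z$ of first eigenfunctions and show that it satisfies (2.1).

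*Step 1: existence and the upper bound.* The function $\lambda$ is an infimum of concave functions that are continuous on $U_{ad}\subset L^2$. It is therefore concave and weakly upper semicontinuous. A maximizer exists, and its average over rotations is again a maximizer. Let $\sigma$ be any radial solution and put $\lambda^*=\lambda(\sigma)$.

On $H_0^2$ we have $\int q(z)=\int|\Delta z|^2$. Hence $a(1,z,z)-2b(z,z)=\int|Pz|^2\ge0$. For an upper bound, test with $e^{ix_1}$ cut off in a boundary layer of width one, and use $\int\sigma^p\le|B_R|$. This gives
$$2\le\lambda^*\le2+C/R. \tag{3.1}$$

The eigenspace is invariant under rotations and reflections, so it has a separated basis. For a given angular factor, the profile $y$ solves a fourth-order equation. This is equivalent to a linear first-order system of size four with locally bounded coefficients on $(0,R]$. Since $y(R)=y'(R)=0$, *at most two members of the basis have the same angular factor*.

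For an eigenfunction $z$ with wave number $k$, the $L^2$ norms satisfy $k\|z\|\le R\|\nabla z\|$ and $\|\nabla z\|^2\le\|z\|\|\Delta z\|$. Thus $\alpha^pk^2\le\lambda^*R^2$, and $n\le CR$.

The derivative of $\lambda$ at $\sigma$ in the direction $\eta-\sigma$ is the least eigenvalue of the matrix $p\int\sigma^{p-1}q(z_i,z_j)(\eta-\sigma)$ (see [6]). It is nonpositive for every $\eta\in U_{ad}$. The minimax theorem therefore gives a positive semidefinite $(d_{ij})$ of trace one satisfying (1.2). Such a matrix satisfies (1.3).

*Step 2: averaging.* Now let $(d_{ij})$ be any solution of (1.2)–(1.3) in a separated basis. The angular mean of $q(z_i,z_j)$ vanishes unless $z_i$ and $z_j$ have the same angular factor. The remaining blocks of $(d_{ij})$ have size at most two, so (1.3) makes them positive semidefinite.

After diagonalizing these blocks, the angular mean of $\sum d_{ij}q(z_i,z_j)$ takes the form
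$$q:=\sum_jq(\zeta_j),\qquad \zeta_j=y_j(r)e^{ik_j\theta}.$$
The $y_j$ are real and nonzero, and the $\zeta_j$ are first eigenfunctions. Each $k_j$ is the wave number of some $z_i$ with $d_{ii}>0$. Put $Z=(\zeta_j)$. Averaging (1.2) over the rotations of $\eta$ gives
$$\int\sigma^{p-1}q\,(\eta-\sigma)\le0\qquad(\eta\in U_{ad}).$$
Consequently there is $\mu\ge0$ such that, almost everywhere,
$$q\ge\mu\sigma^{1-p}\ \text{ where }\sigma>\alpha,\qquad q\le\mu\sigma^{1-p}\ \text{ where }\sigma<\beta. \tag{3.2}$$
If $\mu=0$, then $q$ vanishes where $\sigma<\beta$, and
$$\lambda^*\|\nabla Z\|^2=\beta^p\|\Delta Z\|^2+\|Z\|^2\ge2\beta^{p/2}\|\nabla Z\|^2 .$$
For large $R$ this contradicts (3.1). So $\mu>0$.

Let $\eta$ be any solution of (P). Then $a(\eta,\zeta_j,\zeta_j)\ge a(\sigma,\zeta_j,\zeta_j)$ for each $j$, whereas concavity gives
$$\int(\eta^p-\sigma^p)q\le p\int\sigma^{p-1}q\,(\eta-\sigma)\le0 .$$
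All these inequalities must be equalities. Thus *the $\zeta_j$ are first eigenfunctions of every solution*.

If $p<1$, strict concavity gives $\eta=\sigma$ where $q>0$. Elsewhere $\sigma=\alpha\le\eta$ by (3.2). Since the volumes agree, $\eta=\sigma$. This proves (i).

*Step 3: normalization.* Write $\lambda^*=2\bar\sigma^{p/2}$. By (3.1), $1\le\bar\sigma\le1+C/R$. Divide $\sigma,\alpha,\beta$ by $\bar\sigma$ and all lengths by $\bar\sigma^{p/4}$, and multiply $Z$ by a constant. Keeping the same letters, we may then assume $\lambda^*=2$ and $\mu=1$. The numbers $k_j$ are unchanged, and $\alpha<1<\beta$ stay bounded away from $0$ and $1$. The volume constraint will not be used again.

With $v=\sigma^p-1$, the form $Q=a(\sigma,\cdot,\cdot)-2b$ is
$$Q(z,w)=\int\big(Pz\,\overline{Pw}+v\,q(z,w)\big).$$
It is nonnegative on $H_0^2(B_R)$, and the $\zeta_j$ lie in its kernel. Put
$$g=PZ,\qquad h=v(q-1),\qquad F=|g|^2+h,\qquad S=|Z|^2+|\nabla Z|^2+q .$$
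We claim that
$$h\ge0,\qquad |q-1|\le C(h+\sqrt h). \tag{3.3}$$
Where $\alpha<\sigma<\beta$, (3.2) gives $q=\sigma^{1-p}$, so $h\ge c(q-1)^2$. Where $\sigma=\beta$ we have $q\ge1$, and where $\sigma=\alpha$ we have $q\le1$. In both of these cases $h\ge c|q-1|$. This proves (3.3).

It follows that $q+|\Delta Z|^2+|Z|^2\le C(1+F)$. Since $\int(|g|^2+vq)=0$, we have $\int F=-\int v\le|B_R|$. Therefore
$$\int_{B_R}S\le CR^2. \tag{3.4}$$

*Step 4: a local estimate.* Let $\chi\in C_c^\infty(B_{R-1})$ with $0\le\chi\le1$, and put $\omega=|\nabla\chi|^2+|\nabla^2\chi|^2$. We show that
$$\int\chi^2(F+v^2)\le C\int\omega\,(1+S). \tag{3.5}$$

Let $\delta^2=\int\omega$ and $W=\chi e^{ix_1}$. Then $PW=O(\sqrt\omega)$ and $\nabla^2W=\chi\nabla^2e^{ix_1}+O(\sqrt\omega)$. Hence
$$Q(W,W)\le\int\chi^2v+C\delta\|\chi v\|_{L^2}+C\delta^2. \tag{3.6}$$
For $w\in H^2(\mathbb R^2)$, let $\tilde w\in H_0^2(B_R)$ be $w$ cut off in the layer $R-1<r<R$. Then
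$$Q(W,\tilde w)=-\int\chi v\,e^{ix_1}(\partial_1^2+\nu\partial_2^2)\bar w+O(\delta\|w\|_{H^2}).$$
Since $Q\ge0$, the left side has modulus at most $CQ(W,W)^{1/2}\|w\|_{H^2}$. Thus
$$\big\|(\partial_1^2+\nu\partial_2^2)(\chi ve^{ix_1})\big\|_{H^{-2}}^2\le C\big(Q(W,W)+\delta^2\big).$$
As $\chi v$ is real, the Fourier transform of $\chi ve^{ix_1}$ has half of its squared norm in the half-plane $\xi_1\ge1$. There $(\xi_1^2+\nu\xi_2^2)/(1+|\xi|^2)\ge\nu/2$. Combining this with (3.6) and absorbing the middle term, we obtain
$$c\int\chi^2v^2\le\int\chi^2v+C\delta^2. \tag{3.7}$$

On the other hand, expanding $\sum_jQ(\zeta_j,\chi^2\zeta_j)=0$ gives
$$\int\chi^2(|g|^2+vq)\le C\int\big(|g|+|v|\sqrt q\big)\big(\chi\sqrt\omega+\omega\big)\sqrt S .$$
The first factor on the right is at most $C\sqrt S$. It is also at most $C(F+v^2)^{1/2}$, because $v^2q=v^2+vh$. Since $|g|^2+vq=F+v$, it follows that
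$$\int\chi^2(F+v)\le C\Big(\int\chi^2(F+v^2)\Big)^{1/2}\Big(\int\omega S\Big)^{1/2}+C\int\omega S .$$
Adding (3.7) and using Young's inequality proves (3.5).

Apply (3.5) with $\chi=1$ on $B_{R/2}$ and $\omega\le CR^{-2}$. By (3.4) we get
$$\int_{B_{R/2}}(F+v^2)\le C. \tag{3.8}$$
The interior estimate for $\Delta$ now bounds $\int S$ by $C$ on every unit disk centred in $B_{R/3}$. Extending $Z$ by zero and using (3.4) for large $t$, we have
$$\int_{B_t}(1+S)\le Ct^2\qquad(t\ge1). \tag{3.9}$$

Next we use the logarithmic cut-off of two-dimensional stability arguments (see, for example, [5]). For $2\le s\le R/12$, choose $\chi$ equal to $1$ on $B_s$ and to $0$ outside $B_{R/4}$, with $\omega\le Cr^{-2}\log^{-2}(R/s)$. Summing over dyadic annuli, (3.5) and (3.9) give
$$\int_{B_s}F\le\frac C{\log(R/s)}. \tag{3.10}$$

*Step 5: the modulus of $Z$.* Put $u=|Z|^2$ and $M_0=1+\frac12\Delta$. Since $\Delta Z=g-Z$, the following identities hold in distributions on $\mathbb R^2$:
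$$|\Delta Z|^2=u+\operatorname{Re}\,g\cdot(\bar g-2\bar Z),\qquad |\nabla Z|^2=M_0u-\operatorname{Re}\,g\cdot\bar Z,$$
$$|\nabla^2Z|^2=M_0|\nabla Z|^2+\operatorname{Re}\big(g\cdot\Delta\bar Z-\operatorname{div}(g\cdot\nabla\bar Z)\big).$$
The last one is Bochner's formula. With $M=\nu+(1-\nu)M_0^2$ they yield
$$M(u-1)=q-1+\sum_{|\gamma|\le2}\partial^\gamma f_\gamma,\qquad |f_\gamma|\le C|g|\sqrt S .$$

If $\nu=1$, then $M$ is the identity and only $\gamma=0$ occurs. If $\nu<1$, then $M$ is elliptic of order four and its symbol is at least $\nu$. In that case $\partial^\gamma M^{-1}$, for $|\gamma|\le2$, is convolution with an integrable kernel that is $O(|x|^{-5})$ at infinity. In either case, for $2\le s\le R/24$,
$$\int_{B_s}|u-1|\le C\int_{B_{2s}}\big(|q-1|+|g|\sqrt S\big)+Cs^2\int_{|x|>2s}\frac{1+S}{|x|^5}.$$
By (3.3), (3.9) and (3.10), this gives
$$\int_{B_s}|u-1|\le\frac{Cs}{\sqrt{\log(R/s)}}+\frac Cs. \tag{3.11}$$

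*Step 6: conclusion.* Take $s=5\rho$ in (3.10) and (3.11). There are $C_1,c_1>0$ such that $Z$ satisfies (2.1) whenever $C_1\le\rho\le c_1R$. By Theorem 2.1, at least $c_0\rho$ distinct $k_j$ lie in $[\rho,2\rho]$ for each such $\rho$.

By Step 2, each of them gives a first eigenfunction $y_j(r)\cos k_j\theta$ of every solution. Each is also the wave number of some $z_i$ with $d_{ii}>0$. Taking $\rho=c_1R$ completes the proof of (ii) and (iii). □

**Remark 3.1.** The foundation does not by itself cause the multiplicity. For a clamped column on a foundation, the argument of Step 1 gives $n\le2$ for every design.

For the uniform disk, $n\le2$ except for countably many $R$. Indeed, after rescaling to the unit disk, the eigenvalues of each wave number $k$ form analytic branches in the modulus $R^4$ ([7], Theorem VII.3.9). At modulus zero they are the squares of the positive zeros of $J_{k+1}$. These are all distinct by Siegel's theorem ([16], §15.28), so two branches meet only at isolated values.

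The multiplicity of order $R$ is thus created by the optimization, although by (3.8) the optimal design differs from a constant by only $O(1)$ in $L^2(B_{R/2})$.

**Remark 3.2.** The range $p>1$, which includes the solid plate $p=3$, is not covered, since (P) is then not a concave problem. Part (ii) is independent of any basis, but the count of multipliers in (iii) refers to separated bases. We have not estimated the least rank of a multiplier that is not rotation invariant.

## REFERENCES

[1] P. Bella: The transition between planar and wrinkled regions in a uniaxially stretched thin elastic film. Arch. Ration. Mech. Anal. *216* (2015), 623–672.

[2] Y. Colin de Verdière: Sur la multiplicité de la première valeur propre non nulle du Laplacien. Comment. Math. Helv. *61* (1986), 254–270.

[3] S. J. Cox and M. L. Overton: On the optimal design of columns against buckling. SIAM J. Math. Anal. *23* (1992), 287–325.

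[4] F. Ferrari and O. Sigmund: Revisiting topology optimization with buckling constraints. arXiv:1809.05300.

[5] D. Fischer-Colbrie and R. Schoen: The structure of complete stable minimal surfaces in 3-manifolds of non-negative scalar curvature. Comm. Pure Appl. Math. *33* (1980), 199–211.

[6] E. J. Haug and B. Rousselet: Design sensitivity of eigenvalue variations. In: Optimization of Distributed Parameter Structures (E. J. Haug and J. Cea, eds.), Sijthoff–Noordhoff 1981, pp. 1370–1396.

[7] T. Kato: Perturbation Theory for Linear Operators. Second edition, Springer, Berlin 1976.

[8] W. B. Liu and J. E. Rubio: A unified optimality condition for eigenvalue problems. Kybernetika *29* (1993), 249–255.

[9] D. Mangoubi and D. Rosenblatt: On multiplicity bounds for eigenvalues of the clamped round plate. arXiv:2411.07564.

[10] N. Olhoff and S. H. Rasmussen: On single and bimodal optimum buckling loads of clamped columns. Internat. J. Solids and Structures *13* (1977), 605–614.

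[11] F. W. J. Olver: Asymptotics and Special Functions. Academic Press, New York 1974.

[12] J. Pöschel and E. Trubowitz: Inverse Spectral Theory. Academic Press, Boston 1987.

[13] B. P. Prabha and P. Kumar: Topology optimization with buckling constraints: Adaptive eigenvalue aggregation and modality identification. arXiv:2609.19603.

[14] A. P. Seyranian, E. Lund and N. Olhoff: Multiple eigenvalues in structural optimization problems. Structural Optimization *8* (1994), 207–227.

[15] D. Vinokurov: Eigenvalue optimization via a first-variation formula. arXiv:2606.31869.

[16] G. N. Watson: A Treatise on the Theory of Bessel Functions. Second edition, Cambridge University Press, Cambridge 1944.
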